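# Short Proofs for Line System Design in Degree-3 Networks and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich and Zhang asked how to partition an optical network into *line systems* so that demands switch between them as rarely as possible. Their principal theorem states that the Greedy Swap algorithm is optimal when simple demand routes are given and every node has degree at most 3. We prove this theorem by exhibiting a lower bound that the algorithm meets exactly. The proof needs no exchange argument and no tie-breaking rule.

We also give a short proof of their 3/2-approximation for rings with access nodes, where routes are not given and no two demands have the same pair of end nodes. A single count of line systems replaces the analysis of crossing demands.

## 1 Introduction

In a line-based optical network, the links are partitioned into paths called line systems. A signal pays nothing while it follows a line system, and it pays for one O-E-O (*optical-electrical-optical*) conversion each time it switches. Anshelevich and Zhang [1] introduced the problem of minimizing this cost. The result they single out is an exact greedy algorithm for fixed routes in networks of node degree at most 3. Our main purpose is to give a simpler proof of that result.

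**The Model.** The network is a simple undirected graph, and throughout this paper its node degrees are at most 3. There are $K$ unit demands, each routed on a simple path between two distinct nodes. Duplicate demands are allowed except in Section 3.

A *configuration* of a node $u$ is a matching on the links at $u$. As there are at most three such links, a configuration is either empty or a single pair $\{xu,uy\}$, written $xuy$. Once every node is configured, following the matched pairs partitions the links into trails. A trail is a *closed loop* if all its links are matched at both ends. Otherwise it has two unmatched ends, possibly at the same node, and it is a *line system*. A line system is *proper* if no node occurs in it twice, where occurrences as an end point are not counted. A choice of configurations is a *feasible design* if all its trails are proper line systems.

A *transparent section* of a demand is a maximal subpath of its route in which consecutive links are matched. The *cost* is the total number of transparent sections over all demands.

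**Results.** We reprove two theorems of [1] under their original hypotheses. No result from [1] or elsewhere is assumed.

- In Section 2 we show that Greedy Swap is optimal for given simple routes and node degree at most 3 [1, Theorem 2]. The original proof fixes an optimal solution and breaks the algorithm's ties in its favor. It then uses exchanges at one or two nodes to show that the two solutions coincide. We compare only their costs. The loops that the algorithm must open are node-disjoint, so every feasible design pays for each of them separately.
- In Section 3 we obtain a 3/2-approximation for rings with access nodes, unspecified routes and no duplicate demands [1, Theorem 5]. The original proof uses four lemmas on crossing demands, consistent routings and thrifty sets, one of which has nine cases. We use one counting lemma and a simpler algorithm.

**Related Work.** The model, the algorithms Max Thru and Greedy Swap, and the node-by-node accounting of cost are due to Anshelevich and Zhang [1]. So is the plan for rings: either find an optimum, or compare a solution of cost at most $3K$ with a lower bound of $2K$. Our numbering and comparisons refer to the conference manuscript of [1] with its appendix. We have not seen the full text of the journal version [2], and we know of no other proofs of the two theorems.

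Making the best choice at each node and then charging for each resulting cycle is familiar from Edmonds' algorithm for optimum branchings [3]. There, opening a cycle may create another, which forces a recursion. Here it cannot. Routing on a ring by deleting one link is also a standard device; see e.g. [5]. Masařík, Włodarczyk and Yıldız [4] partition subcubic graphs into paths under a different objective, the number of paths. Counting path ends, as we do in Section 3, is standard in that setting.

## 2 Degree-3 Networks with Specified Routing

### 2.1 The Algorithm

The *through traffic* $T(xuy)$ is the number of demands whose routes use the links $xu$ and $uy$ consecutively. The empty configuration has through traffic 0. A route with $\ell$ links that uses $m$ matched pairs has $\ell-m$ transparent sections. Summing over the demands gives

$$
\text{cost} \;=\; \text{total length of the routes} \;-\; \sum_{u} T(\text{configuration of } u). \tag{1}
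$$

The first term is fixed, so the goal is to maximize the sum.

Max Thru gives each node a configuration of largest through traffic. This may create closed loops. Let $u$ be a node on such a loop, configured as $xuy$. A *swap* at $u$ is the following change.

- If $u$ has a third link $uz$, name $x$ and $y$ so that $T(xuz)\ge T(yuz)$, and reconfigure $u$ as $xuz$. The node $z$ may itself lie on the loop.
- If $u$ has no third link, give $u$ the empty configuration.

Let $I(u)\ge 0$ be the through traffic lost by the swap. The swap selects a best configuration other than $xuy$, so *every* change of configuration at $u$ loses at least $I(u)$.

Greedy Swap runs Max Thru and then, on each closed loop, swaps one node with the smallest $I(u)$. All ties are broken arbitrarily.

### 2.2 A Tight Lower Bound

**Theorem 1.** *For given simple routes in a network of node degree at most 3, Greedy Swap returns a feasible design of minimum cost. That cost is*

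$$
M+\sum_{L}\ \min_{u\in L} I(u), \tag{2}
$$

*where $M$ is the cost of Max Thru and $L$ ranges over its closed loops.*

*Proof.* Each node has at most one matched pair, so all the trails together pass through it at most once. Hence closed loops are node-disjoint simple cycles, and every line system is proper. In particular, a design is feasible exactly when it has no closed loop.

*Every feasible design costs at least (2).* Compared with Max Thru, a feasible design gains through traffic at no node. On each loop $L$ it must configure some node $u$ differently, or it would contain $L$. At that node it loses at least $I(u)$. Different loops give different nodes, so by (1) these losses add up to the claimed bound.

*Greedy Swap is feasible and costs exactly (2).* The cost follows from (1). For feasibility, perform the swaps one at a time. When the turn of $L$ comes it is still a closed loop, because the earlier swaps changed none of its nodes. After the swap at $u$, the link $uy$ is unmatched at $u$. The trail starting at this end runs $u,y,\dots,x,u$ around $L$ and continues along $uz$ if that link exists. Having an unmatched end, it is not a closed loop. It contains all of $L$ and the one newly matched pair, if there is one. Thus the swap destroys $L$ and creates no closed loop, and after the last swap none remains. ∎

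## 3 Rings with Unspecified Routing

A *ring network* consists of a cycle of $n$ core nodes joined by *ring links*. Each core node is joined by an *access link* to its own access node, which has degree 1. Demands run between access nodes, and no two have the same pair of end nodes. A solution now consists of routes together with a feasible design.

**The Algorithm.** Deleting a ring link $e$ leaves a tree, so exactly one routing avoids $e$. For each of the $n$ ring links, take this routing and run Greedy Swap on the whole network. Return the cheapest of the $n$ solutions.

**Theorem 2.** *On ring networks without duplicate demands, this algorithm is a polynomial-time 3/2-approximation.*

The algorithm misses only the routings that use every ring link. The next lemma shows that these are never cheap.

**Lemma 1.** *On a ring network without duplicate demands, a solution whose routes use every ring link costs at least $2K$.*

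*Proof.* An access link can occur only at an end of a line system. For $i=0,1,2$, let $n_i$ be the number of line systems with exactly $i$ access links. Counting access links gives $n_1+2n_2=n$.

Each line system has one more link than it has matched pairs. There are $2n$ links and at most $n$ matched pairs, so $n_0+n_1+n_2\ge n$. Therefore $n_0\ge n_2$.

Each demand has two transparent sections that contain an access link, unless its whole route is one section. In that case the route is an entire line system with two access links. Since there are no duplicates, at most $n_2$ demands are of this kind. So at least $2K-n_2$ sections contain an access link.

Every ring link is used, so each of the $n_0$ line systems without access links carries at least one further section. The cost is thus at least $2K-n_2+n_0\ge 2K$. ∎

*Proof of Theorem 2.* The algorithm makes $n$ calls to Greedy Swap, so it runs in polynomial time. Fix an optimal solution. If its routes avoid some ring link, the algorithm tries the same routing and is optimal by Theorem 1.

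Otherwise the optimum is at least $2K$ by Lemma 1. Take any ring link $e$ and the routing that avoids it. Make the other ring links one line system, and let each remaining link be a line system by itself. Every demand then has three transparent sections. By Theorem 1 the algorithm pays at most $3K$, which is at most $3/2$ times the optimum. ∎

## 4 Variations and Open Problems

**Weights and Higher Degrees.** The proof of Theorem 1 uses only formula (1) and the nonnegativity of $T$. It therefore also covers demands with arbitrary nonnegative weights. The degree bound is essential to the argument: at a node of degree 4, two loops can meet, and a line system can be improper without being closed.

**Duplicate Demands on Rings.** Lemma 1 fails when duplicates are allowed. For each ring link, take one demand whose route has that link as its only ring link. Now raise the multiplicity of one demand to $m\ge n$. Make its route a line system, and let every other link be a line system by itself. The cost is $m+3(n-1)$, which is less than $2K=2(m+n-1)$. We leave open what ratio the algorithm of Section 3 achieves with duplicates.

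## References

1. E. Anshelevich and L. Zhang. Path decomposition under a new cost measure with applications to optical network design. In *Algorithms – ESA 2004*, Springer, 2004.
2. E. Anshelevich and L. Zhang. Path decomposition under a new cost measure with applications to optical network design. *ACM Transactions on Algorithms*, 4(1), 2008. doi:10.1145/1328911.1328926.
3. J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B:233–240, 1967.
4. T. Masařík, M. Włodarczyk, and M. A. Yıldız. Optimal path partitions in subcubic and almost-subcubic graphs. arXiv:2602.12925, 2026.
5. P. Raghavan and E. Upfal. Efficient routing in all-optical networks. In *Proceedings of the 26th Annual ACM Symposium on Theory of Computing*, pages 134–143, 1994.
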